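\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathsf T}
\newcommand{\Z}{\mathbb Z}

\title{Limits of local splittings in the asynchronous\\ primal Schur method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The asynchronous primal Schur method is known to converge under an entry-wise spectral radius condition. This paper determines how fast a local splitting can be under that condition, for Poisson's problem on a uniform grid of step $h$ in a cube, cut into boxes or slabs of width $H$. If the splitting matrix only couples nodes at most $m$ steps apart, with $m$ below a small multiple of $H/h$, then the best entry-wise spectral radius is $1-\Theta(mhH)$. The lower bound assumes no sign pattern, symmetry or translation invariance, and it yields a lower bound on the iteration count under every schedule. The obstacle is the condition itself. On slabs with $mh\le H^3$, an explicit splitting of the same range converges under all admissible delays with factor $1-c\sqrt{mhH}$ per round, and no symmetric splitting of that range has a better order, even synchronously.
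\end{abstract}

\section{Introduction}

Asynchronous iterations let each process of a parallel solver go on with whatever data it has received, which is valuable when communication is slow or compute nodes fail. For linear systems, their analysis goes back to Chazan and Miranker \cite{CM}, and rests on the spectral radius of the entry-wise absolute value of the iteration matrix (see, e.g., \cite{Baudet,BT,FS}). In nonoverlapping domain decomposition, asynchronous versions are available for sub-structuring \cite{MV} and for optimized Schwarz methods \cite{MSV}.

Gbikpi-Benissan and Magoul\`es \cite{GM} extended the approach to the primal Schur method, and later to a multisplitting variant \cite{GM2}. For an interface problem
\[
Sx=b,\qquad S=\sum_{j=1}^p S^{(j)},
\]
the method of \cite{GM} uses a splitting matrix $M$ and weighting matrices $I^{(j)}$ which sum to the identity. It is proved to converge when
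\begin{equation}\label{eq:cond}
\rho\Bigl(\sum_{j=1}^p\bigl|I^{(j)}-M^{-1}S^{(j)}\bigr|\Bigr)<1,
\end{equation}
and all the other convergence criteria of \cite{GM} are obtained by reduction to \eqref{eq:cond}. Since $S$ is usually not formed, $M$ is built from the sparse interface block of the stiffness matrix. The experiments use a multiple of its diagonal, and the authors point out how hard it is to compete with conjugate gradient (CG) iterations.

A better sparse matrix $M$ is the obvious remedy, and it works in the synchronous setting. On a model problem, the tridiagonal probing preconditioner of Chan and Mathew \cite{ChanMathew} brings the condition number from order $h^{-1}$ down to $O(h^{-1/2})$. We ask whether any such gain is compatible with \eqref{eq:cond}.

We consider the standard discrete Laplacian on a cube of dimension $d\ge2$, with mesh step $h$ and boxes or slabs of width $H$. A matrix has range $m$ if it only couples nodes at most $m$ steps apart. Our main result is that every non-singular $M$ of range $m\le\varepsilon H/h$ satisfies
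\begin{equation}\label{eq:main}
\rho\bigl(|I-M^{-1}S|\bigr)\ \ge\ 1-C\,mhH,
\end{equation}
where $\varepsilon$ and $C$ only depend on $d$. The order is attained. In particular, the diagonal splitting of \cite{GM} is already optimal, up to a constant, among all splittings of bounded range. The bound also reflects the actual speed. Whenever such an $M$ satisfies \eqref{eq:cond}, there is a right-hand side for which every schedule needs at least $c/(mhH)$ steps to halve a fixed weighted mean of the absolute error on the faces. For comparison, unpreconditioned CG halves the energy norm of the error in $O((hH)^{-1/2})$ steps.

We then show that the iterative scheme can go beyond its convergence condition. On slabs with $mh\le H^3$, an explicit symmetric $M$ of range $m$ gives convergence under all admissible delays with factor $1-c\sqrt{mhH}$ per round. This order is optimal among symmetric matrices of range $m$, and for $m=1$ it is that of the CG bound.

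The closest earlier lower bounds that we know concern regular splittings, for which $M^{-1}\ge0$ and $M\ge S$. There, Varga's comparison theorem \cite{Varga} shows that truncating $S$ is the best choice for a given sparsity pattern (see also \cite{GR} on optimal preconditioners of given pattern). The comparison does not apply once cancellation is allowed, and cancellation is what probing exploits. For second order Richardson iterations, Chow, Frommer and Szyld \cite{CFS} found that the optimal synchronous parameters lie outside the range in which they could prove asynchronous convergence. That concerns a two-parameter family, whereas \eqref{eq:main} leaves every entry of $M$ within the range free. Our proof uses a classical feature of the Dirichlet-to-Neumann map, the one that makes the Hilbert transform unbounded on $L^1$: its response to a step has a non-integrable tail. A local matrix responds to a step only nearby, and we show that \eqref{eq:cond} then forces $M^{\T}$ to be large on a smooth vector on which $S$ is small.

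Section~\ref{sec:prelim} gathers the tools and describes the model problem and the method. The lower bounds, and the splittings which attain them, are in Section~\ref{sec:lower}. Section~\ref{sec:fast} presents the faster splitting, and Section~\ref{sec:concl} concludes.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Analysis tools}

\begin{notation}
For matrices and vectors, $|\cdot|$ and $\le$ are entry-wise, $\preceq$ is the order of symmetric matrices, and $\rho$ is the spectral radius. For a lattice point $s$, $\|s\|$ is its maximum norm, and $e_1,\dots,e_d$ are the unit vectors of $\Z^d$. The letters $c$ and $C$ stand for positive constants which only depend on $d$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.
\end{notation}

\begin{lemma}\label{lem:weight}
If $\mathcal A\ge0$ and $\rho(\mathcal A)<\varrho$, then $\mathcal Aw\le\varrho w$ for some vector $w>0$.
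\end{lemma}
\begin{proof}
Take $w=\sum_{k\ge0}(\mathcal A/\varrho)^k(1,\dots,1)^{\T}$.
\end{proof}

\begin{notation}
On $\Z^d$, we set $-\Delta u(y):=\sum_{a=1}^d\bigl(2u(y)-u(y+e_a)-u(y-e_a)\bigr)$, and $u$ is harmonic where this vanishes. For $y_d\ge0$, $\mathcal P(y)$ is the probability that the simple random walk started at $y$ first meets the hyperplane $\{y_d=0\}$ at the origin.
\end{notation}

\begin{lemma}\label{lem:pot}
\begin{enumerate}
\item[(a)] Let $r\ge1$ be an integer. If $u$ is harmonic for $\|y\|<r$ and $|u|\le1$ for $\|y\|\le r$, then $|u(y\pm e_a)-u(y)|\le C/r$ for $\|y\|\le r/2$ and all $a$.
\item[(b)] For $y_d\ge1$, we have $\mathcal P(y)\asymp y_d\,\|y\|^{-d}$. Moreover, $\sum_{t\in\Z^{d-1}}\mathcal P(t,1)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
These are the difference estimate and the half-space Poisson kernel estimate of \cite[Sections 6.3 and 8.1]{LL}.
\end{proof}

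We often apply (a) to a function which is harmonic in a half-cube and vanishes on its base. Its odd reflection is then harmonic in the whole cube.

\begin{lemma}[Bernstein]\label{lem:bern}
If $\Psi$ is an entire function of exponential type at most $r$, bounded on $\mathbb R$, then $\sup_{\mathbb R}|\Psi''|\le r^2\sup_{\mathbb R}|\Psi|$.
\end{lemma}
\begin{proof}
Apply Bernstein's inequality \cite[Chapter 11]{Boas} twice.
\end{proof}

\subsection{Domain decomposition framework}

Let $d,n,q\ge2$ be integers, and set
\[
N:=nq,\qquad h:=1/N,\qquad H:=1/q,\qquad\text{so that}\quad n=H/h,\quad hH=n/N^2 .
\]
Let $A$ be the matrix of $-\Delta$ on $\Omega:=\{1,\dots,N-1\}^d$, with zero values outside $\Omega$. For $d=2,3$, it is a multiple of the P1 stiffness matrix on the standard triangulation. Given a set of directions $\mathcal D\subseteq\{1,\dots,d\}$ which contains $d$, the interface is
\[
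\Gamma:=\{s\in\Omega:\ s_a\in n\Z\ \text{ for some }a\in\mathcal D\}.
\]
It separates $p=q^{\operatorname{card}\mathcal D}$ subdomains, which are slabs if $\mathcal D=\{d\}$ and boxes if $\mathcal D=\{1,\dots,d\}$. The local matrices $A^{(j)}$ are obtained by sharing each grid edge equally among the closed subdomains which contain it. With the index $I$ for interior nodes, the Schur complements are
\[
S^{(j)}:=A^{(j)}_{\Gamma\Gamma}-A^{(j)}_{\Gamma I}\bigl(A^{(j)}_{II}\bigr)^{-1}A^{(j)}_{I\Gamma},\qquad S:=\sum_{j=1}^pS^{(j)},
\]
all indexed by the whole of $\Gamma$. We have $S^{(j)}\le A^{(j)}_{\Gamma\Gamma}$, so their off-diagonal entries are non-positive, and $S$ is a symmetric positive definite $\mathsf M$-matrix. If $u$ extends a vector $x$ harmonically to $\Omega\setminus\Gamma$, then $Sx=(Au)|_\Gamma$. Also, $S^{-1}=(A^{-1})_{\Gamma\Gamma}$.

\begin{definition}[Range]
A matrix $M$ indexed by $\Gamma$ has range $m$, for an integer $m\ge1$, if $M_{st}=0$ whenever $\|s-t\|>m$.
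\end{definition}

Every matrix whose pattern is contained in that of $A_{\Gamma\Gamma}$ has range $1$.

\begin{lemma}\label{lem:basic}
We have $hH\,I\preceq S\preceq4d\,I$ and, for all $s\in\Gamma$ and integers $r\ge1$,
\begin{equation}\label{eq:tail}
\sum_{t\in\Gamma,\ \|t-s\|>r}|S_{st}|\le C/r .
\end{equation}
\end{lemma}
\begin{proof}
First, $S\preceq A_{\Gamma\Gamma}\preceq4d\,I$. Let $u$ be the harmonic extension of $x$. On a grid line of direction $a$, each value of $u^2$ is at most $N$ times the sum of the squared differences of $u$ along the line, and fewer than $q$ nodes have $s_a\in n\Z$. Summing over the lines and over $a\in\mathcal D$ gives $x^{\T}x\le qN\,u^{\T}Au=x^{\T}Sx/(hH)$.

Now let $u$ be the harmonic extension of the indicator of $\{t\in\Gamma:\|t-s\|>r\}$, set to zero outside $\Omega$. The sum in \eqref{eq:tail} is the sum of $u$ over the neighbors of $s$. Choose $a\in\mathcal D$ with $s_a\in n\Z$. In the cube $\|y-s\|\le r$, the function $u$ lies in $[0,1]$, vanishes on $\{y_a=s_a\}$ and is subharmonic in the interior. On each half-cube, it is therefore bounded by the harmonic function equal to $0$ on the base and to $1$ on the rest of the boundary. Lemma~\ref{lem:pot}(a) gives $u(s\pm e_a)\le C/r$, and $u$ vanishes at the other neighbors.
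\end{proof}

\subsection{Asynchronous iterations framework}

Let $M$ be a real non-singular matrix, and let $I^{(1)},\dots,I^{(p)}$ be any real matrices with sum $I$. We set
\[
Q^{(j)}:=I^{(j)}-M^{-1}S^{(j)},\qquad Q:=\sum_{j=1}^pQ^{(j)}=I-M^{-1}S,\qquad x^*:=S^{-1}b .
\]
From a common initial guess $x^{(i),0}=x^0$, the method of \cite{GM} computes
\begin{equation}\label{eq:scheme}
x^{(i),k+1}=\begin{cases}\displaystyle\sum_{j=1}^pQ^{(j)}x^{(j),\tau^i_j(k)}+M^{-1}b,&i\in P^{(k)},\\[1mm] x^{(i),k},&i\notin P^{(k)}.\end{cases}
\end{equation}
The sets $P^{(k)}\subseteq\{1,\dots,p\}$ and the indices $0\le\tau^i_j(k)\le k$ form the schedule. It is admissible if every $i$ belongs to infinitely many $P^{(k)}$ and every $\tau^i_j(k)$ tends to infinity. The synchronous schedule updates all the processes with $\tau^i_j(k)=k$, and multiplies the error by $Q$ at each step.

\begin{definition}[Rounds]
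The number of rounds behind an iterate is given by $\nu^{(i),0}:=0$ and
\[
\nu^{(i),k+1}:=1+\min_j\nu^{(j),\tau^i_j(k)}\quad\text{if }i\in P^{(k)},\qquad \nu^{(i),k+1}:=\nu^{(i),k}\quad\text{otherwise}.
\]
\end{definition}

It equals $k$ for the synchronous schedule. It tends to infinity for every admissible schedule, since if all these numbers are eventually at least $\nu$, then they are eventually at least $\nu+1$.

\begin{remark}
As $|Q|\le\sum_j|Q^{(j)}|$, condition \eqref{eq:cond} implies $\rho(|Q|)<1$ for any weighting matrices. The latter is the condition of \cite{CM}, which is necessary and sufficient for convergence when each unknown may have its own delay.
\end{remark}

\section{Lower bounds for local splittings}\label{sec:lower}

\subsection{Interface estimates}

We work on flat patches of $\Gamma$, away from the cross points. Here and in Section~\ref{sec:necessary}, $n$ is larger than a constant depending on $d$. Call center any point $o\in[N/5,4N/5]^d$ with
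\[
o_d\in n\Z,\qquad o_a\in\lfloor n/2\rfloor+n\Z\quad(a<d).
\]
There are at least $\lfloor3q/5\rfloor^d\ge cq^d$ centers. With $R:=\lfloor n/4\rfloor$, the cubes $\|y-o\|\le R$ are disjoint, lie in $\Omega$, and meet $\Gamma$ exactly along $\{y_d=o_d\}$. Let $\ell:=\lfloor\varepsilon_0n\rfloor$, where $\varepsilon_0\le1/40$ is a constant fixed in Lemma~\ref{lem:kernel}. The patches are
\[
\Pi_o:=\{s\in\Gamma:\|s-o\|\le2\ell\},\qquad\Pi:=\bigcup_o\Pi_o .
\]
Note that $2\ell\le R/2$ and $\Pi\subset[N/8,7N/8]^d$. When dealing with a single patch, we move $o$ to the origin and identify its hyperplane with $\Z^{d-1}$.

\begin{lemma}\label{lem:kernel}
There is an even function $K$ on $\Z^{d-1}$, with $-K(y)\asymp\|y\|^{-d}$ for $y\ne0$, such that
\[
|S_{st}-K(s-t)|\le Cn^{-d}\qquad\forall s,t\in\Pi_o .
\]
If $\varepsilon_0$ is small enough, then $-S_{st}\asymp\|s-t\|^{-d}$ for all distinct $s,t\in\Pi_o$.
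\end{lemma}
\begin{proof}
Let $u$ be the harmonic extension of the indicator of $t$, so that $S_{st}=-\Delta u(s)$. Let $u^\infty(y',y_d):=\mathcal P(y'-t,|y_d|)$. Then $-\Delta u^\infty(s)=K(s-t)$, where
\[
K(y):=2d\,\mathbf 1_{\{y=0\}}-\mathbf 1_{\{y\text{ is a neighbor of }0\}}-2\mathcal P(y,1).
\]
This function is even, and it has the stated size by Lemma~\ref{lem:pot}(b).

The maximum principle on $\Omega\setminus\Gamma$ gives $0\le u\le u^\infty$. In each half of the cube $\|y\|\le R$, the difference $u^\infty-u$ is harmonic and vanishes on the base. On the rest of the boundary, it lies between $0$ and $u^\infty\le CR^{1-d}$. Lemma~\ref{lem:pot}(a) then gives $|u^\infty-u|\le CR^{-d}$ at $s\pm e_d$. This is the first claim, with a constant independent of $\varepsilon_0$. The second one follows because $n^{-d}\le(4\varepsilon_0)^d\|s-t\|^{-d}$ on a patch.
\end{proof}

From now on $\varepsilon_0$ is fixed, so that $\ell\asymp n$.

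\begin{notation}\label{not:g}
Let $g_s:=\max\{0,\,1-2\|s-o\|/\ell\}$ for $s\in\Pi_o$, and $g_s:=0$ outside $\Pi$. We set
\[
v:=hH\,S^{-1}g,\qquad\|x\|_g:=\sum_{s\in\Gamma}g_s|x_s| .
\]
Neither $v$ nor the seminorm $\|\cdot\|_g$ depends on the splitting.
\end{notation}

\begin{lemma}\label{lem:v}
We have $0\le v\le1$ on $\Gamma$ and $v\ge c$ on $\Pi$. Moreover, $|v_s-v_t|\le C\|s-t\|/n$ for $s,t\in\Pi_o$.
\end{lemma}
\begin{proof}
Let $V:=A^{-1}g\ge0$, so that $v=hH\,V|_\Gamma$. Let $A_1$ be the one-dimensional version of $A$, whose inverse has entries in $[0,N/4]$. The function $\overline V(y):=\sum_{i=1}^{q-1}(A_1^{-1})_{y_d,\,in}$ satisfies $A\overline V\ge g$. Hence $V\le\overline V\le qN=1/(hH)$.

The $j$-th eigenvalue of $A_1$ lies in $[4j^2/N^2,\pi^2j^2/N^2]$. For $1\le r\le2$, the sine expansion shows that the entries of $\exp(-rN^2A_1)$ with both indices in $[N/8,7N/8]$ are at least
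\[
\frac2N\Bigl(\sin^2(\pi/8)\,e^{-\pi^2r}-\sum_{j\ge2}e^{-4j^2r}\Bigr)\ge\frac cN .
\]
The matrix $\exp(-rN^2A)$ is the $d$-fold tensor power of this one, and it is non-negative for all $r\ge0$. From $A^{-1}=N^2\int_0^\infty\exp(-rN^2A)\,dr$, we get $(A^{-1})_{st}\ge cN^{2-d}$ for $s,t\in\Pi$. As $\sum_tg_t\ge cq^dn^{d-1}$, it follows that $V\ge cN^2/n=c/(hH)$ on $\Pi$.

Finally, consider one patch. Let $U$ be the bounded solution of $-\Delta U=g\mathbf 1_{\Pi_o}$ in the infinite strip $|y_d|<R$, with $U=0$ for $|y_d|=R$. The function $(R-|y_d|)/2$ solves the same problem with source $\mathbf 1_{\{y_d=0\}}$. Comparing $U$ and its tangential differences with multiples of this function gives
\[
0\le U\le R/2,\qquad|U(y+e_a)-U(y)|\le R/\ell\le C\quad(a<d).
\]
The function $V-U$ is harmonic for $\|y\|<R$, and is bounded by $2/(hH)$ on the closed cube. By Lemma~\ref{lem:pot}(a), the tangential differences of $V$ on the patch are at most $C+C/(nhH)$. Multiplying by $hH\le1/n$ gives the last claim.
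\end{proof}

\subsection{A necessary condition}\label{sec:necessary}

The entry-wise condition is used through the following inequality.

\begin{lemma}\label{lem:cut}
Let $w>0$ satisfy $|Q|w\le w$. Then, for every vector $\phi$ and every set $J\subseteq\Gamma$,
\[
\sum_{s\notin J}w_s|(S\phi)_s|-\sum_{s\in J}w_s|(S\phi)_s|\ \le\ 2\sum_{s\notin J}w_s|(M^{\T}\phi)_s| .
\]
\end{lemma}
\begin{proof}
Set $f:=M^{\T}\phi$ and $\mu:=S\phi$. Then $Q^{\T}f=f-\mu$, hence
\[
w^{\T}|f-\mu|\le(|Q|w)^{\T}|f|\le w^{\T}|f| .
\]
Bound $|f_s-\mu_s|$ from below by $|f_s|-|\mu_s|$ on $J$, and by $|\mu_s|-|f_s|$ outside $J$. The terms $w_s|f_s|$ with $s\in J$ cancel.
\end{proof}

The values of $M^{\T}\phi$ on $J$ do not appear in the result. We may thus cut $v$ off inside $J$ without knowing anything about the size of the entries of $M$.

Fix a function $\beta\in C^2(\mathbb R,[0,1])$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $m\ge1$ and $L$ be integers with $4m\le L\le\ell/16$. For one patch, and for $z\in\Z^{d-1}$ with $\|z\|\le\ell$, define
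\[
\chi^z_s:=\prod_{a<d}\beta\Bigl(\frac{|s_a-z_a|-L}{m}\Bigr)\quad(s\in\Pi_o),\qquad\chi^z_s:=0\quad(s\in\Gamma\setminus\Pi_o),
\]
and $\phi^z_s:=\chi^z_sv_s$. The window $\chi^z$ equals $1$ for $\|s-z\|\le L$, and $0$ for $\|s-z\|\ge L+m$.

\begin{lemma}\label{lem:window}
For $s\in\Pi_o$, with constants independent of $m$ and $L$,
\begin{enumerate}
\item[(a)] $|(S\phi^z)_s|\le C/m$;
\item[(b)] $|(S\phi^z)_s|\ge c/r$ if $\|s-z\|=L+r$ with $2m\le r\le L$;
\item[(c)] $|(S\phi^z)_s|\ge cL^{d-1}n^{-d}$ if $\|s-z\|>2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $z$ and write
\begin{align*}
(S\phi)_s={}&\chi_s(Sv)_s-\chi_s\sum_{t\notin\Pi_o}S_{st}v_t\\
&+\sum_{t\in\Pi_o}S_{st}(\chi_t-\chi_s)(v_t-v_s)+v_s\sum_{t\in\Pi_o}S_{st}(\chi_t-\chi_s).
\end{align*}
We bound the four terms in absolute value. The first is at most $hH\le1/n$. If $\chi_s\ne0$, then $\|s\|\le3\ell/2$, so the second is at most $C/n$ by \eqref{eq:tail}. There are at most $Cr^{d-2}$ nodes of the patch at distance $r$ from $s$, and $|\chi_t-\chi_s|\le Cr/m$ for these. By Lemmas~\ref{lem:kernel} and~\ref{lem:v}, the third term is at most
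\[
C\sum_{r=1}^{4\ell}r^{d-2}\,r^{-d}\,\frac rm\,\frac rn\le\frac Cm .
\]
In the fourth term, replacing $S_{st}$ by $K(s-t)$ changes the sum by at most $C/n$. So does extending the sum to $\Z^{d-1}$, since the added terms vanish unless $\chi_s\ne0$. As $K$ is even, the resulting sum satisfies
\[
\Bigl|\frac12\sum_{y\ne0}K(y)\,(\chi_{s+y}+\chi_{s-y}-2\chi_s)\Bigr|\le C\sum_{r\ge1}r^{-2}\min\{1,r^2/m^2\}\le\frac Cm .
\]
This proves (a), because $m\le n$.

In cases (b) and (c), we have $\chi_s=0$. All the terms of $(S\phi)_s$ then have the same sign, and Lemmas~\ref{lem:kernel} and~\ref{lem:v} give
\[
|(S\phi)_s|\ge c\sum_{t\in\Z^{d-1},\ \|t-z\|\le L}\|s-t\|^{-d}.
\]
In case (b), at least $r^{d-1}$ of these nodes $t$ are within distance $2r$ of $s$. In case (c), there are at least $L^{d-1}$ of them, all within distance $n$ of $s$.
\end{proof}

\begin{assumption}\label{ass}
The matrix $M$ is real, non-singular and of range $m$, with $1\le m\le\varepsilon H/h$. Here $\varepsilon>0$ is a constant depending only on $d$, fixed in the next proof.
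\end{assumption}

This implies $n\ge1/\varepsilon$, so $n$ is as large as required above.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, every $w>0$ with $|Q|w\le w$ satisfies
\[
\sum_{s\in\Pi}\Bigl(\frac{g_s}m+\frac1n\Bigr)w_s\ \le\ C\sum_{s\in\Pi}w_s|(M^{\T}v)_s| .
\]
\end{lemma}
\begin{proof}
It is enough to prove the inequality on each patch. Let $L:=\Lambda m$, where the integer $\Lambda\ge4$ is chosen below. The constant $\varepsilon$ is chosen after $\Lambda$, and in particular so that $L\le\ell/16$. For $\|z\|\le\ell$, set
\[
J^z:=\{s\in\Gamma:\ L-m<\|s-z\|<L+2m\}\subset\Pi_o .
\]
If $s\notin J^z$, then $\chi^z$ is constant on the nodes of $\Gamma$ within distance $m$ of $s$. Since $M$ has range $m$, this gives $(M^{\T}\phi^z)_s=\chi^z_s(M^{\T}v)_s$. We apply Lemma~\ref{lem:cut} to $\phi^z$ and $J^z$, and drop the non-negative terms with $s\notin\Pi_o$ from its left-hand side:
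\begin{equation}\label{eq:onewindow}
\sum_{s\in\Pi_o\setminus J^z}w_s|(S\phi^z)_s|-\sum_{s\in J^z}w_s|(S\phi^z)_s|\le2\sum_{s\in\Pi_o,\ \|s-z\|\le L}w_s|(M^{\T}v)_s| .
\end{equation}

Nothing is known about $w$ beyond its sign, so we average over $z$ to make the coefficient of every $w_s$ positive. Let $\eta(z):=\max\{0,\,1-\|z\|/\ell\}$ on $\Z^{d-1}$. Multiplying \eqref{eq:onewindow} by $\eta(z)^2$ and summing over $z$ gives
\begin{equation}\label{eq:averaged}
\sum_{s\in\Pi_o}\Theta_sw_s\le CL^{d-1}\sum_{s\in\Pi_o}w_s|(M^{\T}v)_s|,
\end{equation}
where
\[
\Theta_s:=\sum_{z:\,s\notin J^z}\eta(z)^2|(S\phi^z)_s|-\sum_{z:\,s\in J^z}\eta(z)^2|(S\phi^z)_s| .
\]

Fix $s\in\Pi_o$, and let $\eta_-$ and $\eta_+$ be the minimum and the maximum of $\eta$ over $\|z-s\|\le2L$. We apply the three parts of Lemma~\ref{lem:window} to three groups of points $z$.
\begin{itemize}
\item At most $CmL^{d-2}$ points have $s\in J^z$, and for them $\eta(z)\le\eta_+$.
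\item For each $r$ with $2m\le r\le L$, at least $L^{d-2}$ points have $\|z-s\|=L+r$, and for them $\eta(z)\ge\eta_-$. Also, $\sum_{r=2m}^L1/r\ge\log(\Lambda/2)$.
\item At least $\ell^{d-1}-(4L+1)^{d-1}\ge cn^{d-1}$ points have $\|z-s\|>2L$ and $\eta(z)\ge1/2$.
\end{itemize}
We obtain constants $c_1$, $c_2$ and $C_1$, independent of $\Lambda$, such that
\[
\Theta_s\ \ge\ L^{d-2}\Bigl(c_1\log(\Lambda/2)\,\eta_-^2-C_1\eta_+^2+c_2\frac Ln\Bigr).
\]
Choose $\Lambda$ with $c_1\log(\Lambda/2)\ge10C_1$. Note that $|\eta_\pm-\eta(s)|\le2L/\ell$.

If $\eta(s)\ge4L/\ell$, then $\eta_-\ge\eta(s)/2$ and $\eta_+\le3\eta_-$. The bracket is then at least $C_1\eta(s)^2/4+c_2L/n$, and we have $\eta(s)^2\ge\max\{0,2\eta(s)-1\}=g_s$.

If $\eta(s)<4L/\ell$, then $g_s=0$ and $\eta_+\le6L/\ell$. The bracket is then at least $c_2L/n-36C_1L^2/\ell^2$. Since $\ell\asymp n$ and $L\le\Lambda\varepsilon n$, this is at least $c_2L/(2n)$ for $\varepsilon$ small enough.

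In both cases, $\Theta_s\ge cL^{d-1}(g_s/m+1/n)$, and \eqref{eq:averaged} gives the result.
\end{proof}

\subsection{Convergence rates}

\begin{theorem}\label{theo:radius}
Under Assumption~\ref{ass}, for any weighting matrices,
\[
\rho\Bigl(\sum_{j=1}^p|Q^{(j)}|\Bigr)\ \ge\ \rho(|Q|)\ \ge\ 1-C\,mhH .
\]
\end{theorem}
\begin{proof}
The first inequality follows from $|Q|\le\sum_j|Q^{(j)}|$. For the second, we may assume $\rho(|Q|)<1$. Let $\rho(|Q|)<\varrho<1$, and take $w>0$ with $|Q|w\le\varrho w$. The non-zero vector $f:=M^{\T}v$ satisfies $f=Q^{\T}f+hHg$. By Lemma~\ref{lem:key},
\[
w^{\T}|f|\le\varrho\,w^{\T}|f|+hH\,g^{\T}w\le(\varrho+CmhH)\,w^{\T}|f| .
\]
Hence $\varrho\ge1-CmhH$, and we let $\varrho$ tend to $\rho(|Q|)$.
\end{proof}

A pessimistic bound on the rate does not by itself make an iteration slow. The next two results deal with the iterates.

\begin{theorem}\label{theo:schedules}
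Let Assumption~\ref{ass} and condition \eqref{eq:cond} hold. There is a right-hand side $b$ with $\|x^*\|_g>0$ such that, for $x^0=0$ and every schedule, the iterates \eqref{eq:scheme} satisfy
\[
\|x^{(i),k}-x^*\|_g\ \ge\ (1-C\,k\,mhH)\,\|x^*\|_g\qquad\forall i,k .
\]
\end{theorem}
\begin{proof}
Take $w>0$ with $\sum_j|Q^{(j)}|w\le w$, so that $|Q|w\le w$. Define
\[
\widetilde w_s:=w_s\operatorname{sign}(M^{\T}v)_s\quad(s\in\Pi),\qquad\widetilde w_s:=0\quad(s\notin\Pi),\qquad b:=M\widetilde w,
\]
and $Z:=v^{\T}b=\sum_{s\in\Pi}w_s|(M^{\T}v)_s|$. The definition of $v$ and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:Z}
g^{\T}x^*=\frac Z{hH},\qquad0<g^{\T}w\le CmZ,\qquad\|\widetilde w\|_2\le CnZ .
\end{equation}
Since $|M^{-1}b|\le w$, induction on $k$ in \eqref{eq:scheme} shows that $|x^{(i),k}|\le kw$ for every schedule. Therefore,
\[
\|x^{(i),k}\|_g\le k\,g^{\T}w\le Ck\,mhH\,g^{\T}x^*\le Ck\,mhH\,\|x^*\|_g,
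\]
and the triangle inequality ends the proof.
\end{proof}

\begin{theorem}\label{theo:sync}
Let Assumption~\ref{ass} hold, and let $\rho(|Q|)<1$. Let $\|\cdot\|_\bullet$ be the matrix norm induced by the Euclidean norm or by the energy norm of $S$. If an integer $k_0\ge1$ is such that $\|Q^k\|_\bullet\le1/2$ for all $k\ge k_0$, then
\[
k_0\ \ge\ \frac c{mhH\log(1/h)} .
\]
If $M$ is also symmetric, then $\rho(Q)\ge1-CmhH\log(1/h)$.
\end{theorem}
\begin{proof}
We may assume $k_0\le N^2$. Take $w>0$ with $|Q|w\le w$, and define $\widetilde w$, $b$ and $Z$ as in the previous proof. Then \eqref{eq:Z} holds, and $x^*=(I-Q)^{-1}\widetilde w$ gives
\[
\frac Z{hH}=\sum_{k\ge0}g^{\T}Q^k\widetilde w .
\]
Each term is at most $g^{\T}w\le CmZ$. For $k\ge k_0$, we also have $\|Q^k\|_\bullet\le2^{-\lfloor k/k_0\rfloor}$, and $\|Q^k\|_2\le CN\|Q^k\|_\bullet$ by Lemma~\ref{lem:basic}. With $\|g\|_2\le N^d$ and \eqref{eq:Z}, the terms with $k\ge jk_0$ add up to at most $CN^{d+4}2^{-j}Z$, for any integer $j\ge1$. This is at most $Z$ for some $j\le C\log N$. Hence
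\[
\frac1{hH}\le Cmk_0\log N+1,
\]
which proves the first claim, as $hH\le1/8$.

If $M$ is symmetric, then $Q$ is self-adjoint for the energy inner product, so the energy norm of $Q^k$ is $\rho(Q)^k$. We may then take $k_0=\lceil1/(1-\rho(Q))\rceil$.
\end{proof}

\begin{remark}
The proofs use the range of $M$ only for the entries $M_{st}$ with $s$ or $t$ in $\Pi$. The three theorems therefore remain true if arbitrary global couplings are added among the other nodes, such as the cross points in two dimensions or the wirebasket in three.
\end{remark}

\subsection{Some optimal splittings}

The order in Theorem~\ref{theo:radius} is reached by classical regular splittings.

\begin{theorem}\label{theo:attain}
For every $1\le m\le H/h$, there are a matrix $M$ of range $m$ and weighting matrices such that
\[
\rho\Bigl(\sum_{j=1}^p|Q^{(j)}|\Bigr)\le1-c\,mhH .
\]
For $m=1$, one can take $M=\operatorname{diag}A_{\Gamma\Gamma}$ and diagonal weighting matrices.
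\end{theorem}
\begin{proof}
Let $M^{(j)}$ be obtained from $S^{(j)}$ by setting to zero the entries with $\|s-t\|>m$. For $m=1$, one may take $M^{(j)}:=\operatorname{diag}A^{(j)}_{\Gamma\Gamma}$ instead. In both cases $M^{(j)}\ge S^{(j)}$. The matrix $M:=\sum_jM^{(j)}$ has non-positive off-diagonal entries and satisfies $M\ge S$, so it is a non-singular $\mathsf M$-matrix. With $I^{(j)}:=M^{-1}M^{(j)}$, we get
\[
Q^{(j)}=M^{-1}(M^{(j)}-S^{(j)})\ge0,\qquad\sum_j|Q^{(j)}|=Q .
\]
For a regular splitting of a matrix with $S^{-1}\ge0$, it is known that
\[
1-\rho(Q)=\frac1{1+\rho(S^{-1}(M-S))}
\]
(see \cite[Section 3.6]{Varga}). The symmetric matrix $M-S$ has Euclidean norm at most $C/m$, by \eqref{eq:tail} for the truncation and trivially for the diagonal choice. Hence $\rho(S^{-1}(M-S))\le C/(mhH)$ by Lemma~\ref{lem:basic}, and the claim follows since $mhH\le1$.
\end{proof}

\section{A faster splitting on slabs}\label{sec:fast}

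In \eqref{eq:scheme}, all the entries of a message share one delay. The scheme is thus invariant under a change of basis, which condition \eqref{eq:cond} is not. We exploit this for slabs, where $\mathcal D=\{d\}$ and $p=q$. For $m=1$, the splitting below is of the kind used in probing \cite{ChanMathew} and in second order optimized transmission conditions \cite{Gander}. Analyzing asynchronous iterations one Fourier mode at a time is an idea taken from \cite{MSV}.

\subsection{Splitting and convergence}

The interface consists of $p-1$ copies of the face $\{1,\dots,N-1\}^{d-1}$. Let $B$ be the Dirichlet Laplacian of this face, so that $A_{\Gamma\Gamma}=I\otimes(2I+B)$. Its eigenvalues $\sigma$ lie in $[4h^2,4(d-1)]$. We expand vectors, face by face, in an orthonormal basis of eigenvectors of $B$, called modes, and we set
\[
\omega(\sigma):=\min\{\sqrt\sigma,\,n\sigma\}\ \ge\ hH .
\]

\begin{lemma}\label{lem:modes}
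On a mode of eigenvalue $\sigma$, $S^{(j)}$ acts on the two faces of slab $j$ as
\[
\begin{bmatrix}\alpha&-\gamma\\-\gamma&\alpha\end{bmatrix},\qquad0<\gamma\le\frac1n,\qquad\alpha-\gamma\asymp\omega(\sigma),
\]
where $\alpha$ and $\gamma$ do not depend on $j$. For the first and the last slab, it acts as $\alpha$ on the only face.
\end{lemma}
\begin{proof}
Write $\sigma=2\cosh\theta-2$ with $\theta>0$, so that $\theta\asymp\sqrt\sigma$. Across the slab, the harmonic extension is $u_i=(u_0\sinh((n-i)\theta)+u_n\sinh(i\theta))/\sinh(n\theta)$, and the local flux at the first face is $(1+\sigma/2)u_0-u_1$. Therefore,
\[
\alpha=\sinh\theta\coth(n\theta),\qquad\gamma=\frac{\sinh\theta}{\sinh(n\theta)},\qquad\alpha-\gamma=\sinh\theta\tanh(n\theta/2),
\]
from which the bounds follow.
\end{proof}

Define a polynomial $T_m$ of degree $m$ in $\sigma$ by
\[
T_m(\sigma):=\sum_{r=1}^m\frac{1-\cos(r\vartheta)}{r^2},\qquad\cos\vartheta=1-\frac\sigma{2(d-1)},\quad\vartheta\in[0,\pi].
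\]
Each term is at most $\min\{\vartheta^2/2,\,2/r^2\}$, and those with $r\vartheta\le\pi$ are at least $2\vartheta^2/\pi^2$. As $\vartheta\asymp\sqrt\sigma$, we get
\begin{equation}\label{eq:T}
T_m(\sigma)\asymp\min\{\sqrt\sigma,\,m\sigma\}.
\end{equation}

\begin{theorem}\label{theo:fast}
Consider slabs, and let $1\le m\le H/h$. Let $I^{(j)}$ be diagonal, equal to $1/2$ on the faces of slab $j$ and to $0$ elsewhere. For a suitable constant $C_0$ depending only on $d$, set
\begin{equation}\label{eq:M}
\delta:=\min\{\sqrt{mhH},\,H^2\},\qquad M:=\frac{C_0}\delta\,I\otimes\bigl(hH\,I+T_m(B)\bigr).
\end{equation}
Then $M$ is symmetric positive definite, of range $m$, and for all $b$, $x^0$ and schedules,
\[
\|x^{(i),k}-x^*\|_2\le\sqrt p\,(1-c\delta)^{\nu^{(i),k}}\,\|x^0-x^*\|_2 .
\]
In particular, the method converges for every admissible schedule, and $\rho(Q)\le1-c\delta$.
\end{theorem}
\begin{proof}
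A polynomial of degree $m$ in $B$ has range $m$. On a mode, $M$ acts as the positive scalar $\psi:=C_0(hH+T_m(\sigma))/\delta$.

We first check that $\psi\ge2\alpha$. From $\delta\le H^2$, we get $hH/\delta\ge1/n$. If $m\sqrt\sigma\ge1$, then $T_m(\sigma)\ge c\sqrt\sigma\ge c\delta\sqrt\sigma$ by \eqref{eq:T}. Otherwise,
\[
hH+T_m(\sigma)\ge hH+cm\sigma\ge c\sqrt{mhH\sigma}\ge c\delta\sqrt\sigma .
\]
Thus $\psi\ge cC_0(\sqrt\sigma+1/n)$, while $\alpha\le C(\sqrt\sigma+1/n)$ by Lemma~\ref{lem:modes}. We fix $C_0$ so that $\psi\ge2\alpha$ on all modes. Since $hH\le\omega(\sigma)$ and $T_m(\sigma)\le C\omega(\sigma)$, we also have $\psi\le C\omega(\sigma)/\delta$.

On each mode, the non-zero entries of $Q^{(j)}$ are among $1/2-\alpha/\psi$ and $\gamma/\psi$, which are non-negative. The row sums of $\sum_jQ^{(j)}$ are at most
\[
1-2(\alpha-\gamma)/\psi\le1-c\delta .
\]
The errors satisfy \eqref{eq:scheme} with $b=0$. By induction on $k$, the largest absolute coefficient of this mode over the faces, in $x^{(i),k}-x^*$, is at most $(1-c\delta)^{\nu^{(i),k}}$ times its initial value. Squaring and summing over the modes and the $p-1$ faces gives the result.
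\end{proof}

\begin{remark}
The matrix \eqref{eq:M} is block-diagonal by faces, so each slab communicates only with its neighbors, and no entry of $S$ is needed. For $m=1$, it is a linear combination of $I$ and $A_{\Gamma\Gamma}$, which is tridiagonal when $d=2$. We have $\delta=\sqrt{mhH}$ exactly when $mh\le H^3$.
\end{remark}

\begin{corollary}
For fixed $m$ and $H$, and all small enough $h$, the splitting \eqref{eq:M} has $\rho(|Q|)\ge1$. It then violates \eqref{eq:cond} for all weighting matrices.
\end{corollary}
\begin{proof}
Otherwise, Theorems~\ref{theo:sync} and~\ref{theo:fast} would give $c\sqrt{mhH}\le CmhH\log(1/h)$, which fails for small $h$.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{theo:opt}
Consider slabs, with $mh\le H^3$. Every real symmetric non-singular matrix $M$ of range $m$ satisfies $\rho(Q)\ge1-C\sqrt{mhH}$.
\end{theorem}
\begin{proof}
We may assume $\lambda:=1-\rho(Q)>0$. The eigenvalues of $S^{1/2}M^{-1}S^{1/2}$ then lie in $[\lambda,2]$, so that $S/2\preceq M\preceq S/\lambda$. Let $u_\xi$ be the unit vector on $\Gamma$ which is a positive multiple of $e^{\mathrm i\xi s_1}\prod_{a=1}^d\sin(\pi hs_a)$. Since $M$ is symmetric and of range $m$,
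\[
\Phi(\xi):=u_\xi^*Mu_\xi
\]
is an even real trigonometric polynomial of degree at most $m$.

We first estimate $u_\xi^*Su_\xi$. On every mode, the profile $\sin(\pi hs_d)$ across the faces is an eigenvector of $S$, with eigenvalue
\[
2(\alpha-\gamma)+2\gamma(1-\cos\pi H)\asymp\omega(\sigma),
\]
because $\gamma H^2\le hH\le\omega(\sigma)$. Hence $u_\xi^*Su_\xi\asymp\mathbb E\,\omega(\sigma)$, where $\sigma$ is distributed according to the squared moduli of the modal coefficients of $u_\xi$. The negative second difference of $e^{\mathrm i\xi s_1}\sin(\pi hs_1)$ is
\[
e^{\mathrm i\xi s_1}\bigl[(2-2\cos\xi\cos\pi h)\sin(\pi hs_1)-2\mathrm i\sin\xi\,\sin(\pi h)\cos(\pi hs_1)\bigr].
\]
For $|\xi|\le\pi$, this gives
\[
\mathbb E\,\sigma=2-2\cos\xi\cos\pi h+(d-2)(2-2\cos\pi h)\asymp\xi^2+h^2,\qquad\mathbb E\,\sigma^2\le C(\xi^2+h^2)^2 .
\]
By the Paley--Zygmund inequality, $\sigma\ge\frac12\mathbb E\,\sigma$ with probability at least $c$. As $\omega$ is increasing and concave, this and Jensen's inequality yield $u_\xi^*Su_\xi\asymp\omega(\xi^2+h^2)$. Using also the periodicity of $\Phi$, we obtain
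\[
\Phi(0)\le\frac{ChH}\lambda,\qquad0\le\Phi(\xi)\le\frac{C(|\xi|+h)}\lambda\quad(\xi\in\mathbb R),\qquad\Phi(\xi)\ge c\,\xi\quad\Bigl(\frac1n\le\xi\le\pi\Bigr).
\]

The function $\Psi(\xi):=\Phi(\xi)\sin(m\xi)/(m\xi)$ is even, entire of exponential type at most $2m$, and bounded on $\mathbb R$ by $C/(m\lambda)$. Lemma~\ref{lem:bern} gives $|\Psi''|\le Cm/\lambda$. Take $\xi:=\sqrt{hH/m}$, which lies in $[1/n,1/m]$ because $mh\le H^3$. Then
\[
c\,\xi\le\Psi(\xi)\le\Psi(0)+\frac{Cm\xi^2}\lambda\le\frac{ChH}\lambda,
\]
that is, $\lambda\le C\sqrt{mhH}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the model Poisson problem, the entry-wise convergence theory of the asynchronous primal Schur method leaves little room for better local splittings. Within it, a range $m\le\varepsilon H/h$ gains a factor of order $m$ over the diagonal splitting and no more, whatever the entries of the matrix and the weighting matrices. With a bounded range, no schedule removes the need for order $1/(hH)$ steps, which is the square of the CG bound. On slabs with $mh\le H^3$, the same scheme reaches the factor $1-c\sqrt{mhH}$ under all admissible delays, so that, among symmetric splittings, tolerating delays costs only a constant in the rate per round.

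These results are asymptotic, with constants that we have not optimized, and they make no prediction about timings on a given mesh. The lower bounds do not cover non-local splitting matrices, such as Neumann--Neumann or multilevel preconditioners, or sparse matrices with long-range couplings inside the faces. We also leave open whether the faster rate can be reached in the presence of cross points, with communication between neighbors only.

\begin{thebibliography}{99}

\bibitem{Baudet}
G.~M. Baudet. Asynchronous iterative methods for multiprocessors. \emph{J. ACM}, 25(2):226--244, 1978.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{Boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{ChanMathew}
T.~F. Chan and T.~P. Mathew. The interface probing technique in domain decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 13(1):212--238, 1992.

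\bibitem{CM}
D.~Chazan and W.~Miranker. Chaotic relaxation. \emph{Linear Algebra Appl.}, 2(2):199--222, 1969.

\bibitem{CFS}
E.~Chow, A.~Frommer, and D.~B. Szyld. Asynchronous Richardson iterations: theory and practice. \emph{Numer. Algorithms}, 87:1635--1651, 2021. arXiv:2009.02015.

\bibitem{FS}
A.~Frommer and D.~B. Szyld. On asynchronous iterations. \emph{J. Comput. Appl. Math.}, 123:201--216, 2000.

\bibitem{Gander}
M.~J. Gander. Optimized Schwarz methods. \emph{SIAM J. Numer. Anal.}, 44(2):699--731, 2006.

\bibitem{GM}
G.~Gbikpi-Benissan and F.~Magoul\`es. Resilient asynchronous primal Schur method. arXiv:2312.14715, 2023.

\bibitem{GM2}
G.~Gbikpi-Benissan and F.~Magoul\`es. Asynchronous multisplitting-based primal Schur method. \emph{J. Comput. Appl. Math.}, 425:115060, 2023.

\bibitem{GR}
A.~Greenbaum and G.~H. Rodrigue. Optimal preconditioners of a given sparsity pattern. \emph{BIT}, 29:610--634, 1989.

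\bibitem{LL}
G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{MSV}
F.~Magoul\`es, D.~B. Szyld, and C.~Venet. Asynchronous optimized Schwarz methods with and without overlap. \emph{Numer. Math.}, 137(1):199--227, 2017.

\bibitem{MV}
F.~Magoul\`es and C.~Venet. Asynchronous iterative sub-structuring methods. \emph{Math. Comput. Simulation}, 145:34--49, 2018.

\bibitem{Varga}
R.~S. Varga. \emph{Matrix Iterative Analysis}. Springer, second edition, 2000.

\end{thebibliography}

\end{document}
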